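# Stochastic Proximal Point and Progressive Hedging for Lipschitz Problems on Compact Sets: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

A manuscript on the scheduling of demand side resources claims, as its main theorem, that the stochastic proximal point algorithm converges almost surely to a saddle point of an expected convex-concave function. The claim is false as stated, as a classical bilinear example shows. We give a short proof of a corrected theorem in the manuscript's setting: compact convex sets, uniformly Lipschitz functions, independent samples, and step sizes that are square-summable but not summable. The manuscript's assertion about function values holds in full, and the weighted averages of the iterates converge to a saddle point. The iterates themselves converge in convex minimization, and when the expected function is strictly convex in one variable or strictly concave in the other. The proof uses a single martingale, which yields one pathwise inequality for all comparison points at once. For convex Lipschitz objectives, the same inequality and a bound on the multipliers give the full conclusion of the manuscript's progressive hedging theorem.

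*Key words:* Stochastic Proximal Point Algorithm, Saddle Functions, Progressive Hedging, Almost Sure Convergence

## 1. Introduction

Expected costs in stochastic programs are often hard to evaluate but easy to sample. The stochastic proximal point algorithm exploits this by solving a regularized problem for one sample in each iteration. Anonymous (2013), which we call *the manuscript*, applies this algorithm and a sample-based form of progressive hedging to day-ahead scheduling in power systems. Its main result, Theorem 2, makes two assertions about convex-concave problems: the iterates converge to a saddle point, and a gap in function values has lower limit zero. Its Theorem 3, on progressive hedging, is deduced from the first assertion.

Our aim is a simpler proof. The main theorem cannot be proved as stated, however, because its first assertion is false. We therefore prove the second assertion at full strength and correct the first.

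The usual analysis fixes a solution $u$ and shows that $\|x^k-u\|^2$ is almost a supermartingale. The exceptional null set depends on $u$, so a second argument is needed before $u$ may be taken to be a random cluster point of the iterates $x^k$. We use instead the fact that the increment of $\|x^k-u\|^2$ is affine in $u$. Centering its coefficients gives one martingale that does not involve $u$. Once this martingale converges, the rest of the proof is deterministic.

The paper makes three contributions, all for uniformly Lipschitz functions on compact convex sets, with the manuscript's step sizes. First, we show that a classical example refutes the manuscript's theorem, and we locate the faulty step. Second, we derive a corrected theorem from one pathwise inequality. Third, we prove the progressive hedging theorem for convex objectives directly.

Section 2 discusses earlier work. Section 3 gives the setting and the counterexample. Section 4 presents the convergence results, and Section 5 concludes. The appendix lists the notation and contains the proofs.

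## 2. Literature Review

We discuss known convergence results (Subsection 2.1) and then the techniques behind them (Subsection 2.2).

### 2.1. Proximal Point and Progressive Hedging Algorithms

In the *deterministic* setting, Brézis and Lions (1978) and Passty (1979) study the proximal point algorithm with vanishing steps. Weighted averages converge, whereas the iterates need an extra condition such as the demipositivity of Bruck (1975). The standard obstruction is a rotation of the plane, which is recalled in the introduction of Bianchi (2016). Our counterexample is this rotation, written as a saddle function.

In the *stochastic* setting, Bertsekas (2011) and Asi and Duchi (2019) prove convergence of the iterates for convex minimization. Madariaga (2026) treats proximal gradient steps, and Pischke (2026) treats Hadamard spaces. Bianchi (2016) proves convergence of weighted averages for random monotone operators, including those that arise from saddle functions. These papers allow unbounded domains, which we do not. For averages and for convex minimization, our contribution is the proof and not the statement. Our result under one-sided strictness is a stochastic counterpart of results on continuous-time saddle dynamics (e.g., Goebel 2017).

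*Progressive hedging* is due to Rockafellar and Wets (1991). Bareilles et al. (2020) randomize the choice of scenario subproblem, and Salim et al. (2018) analyze a stochastic Douglas–Rachford method with a constant step. The variant studied here, with a fresh sample in each iteration and vanishing steps, is that of the manuscript.

### 2.2. Proof Techniques

The standard tool is the almost-supermartingale theorem of Robbins and Siegmund (1971), followed by an argument that removes the dependence on the comparison point. Combettes and Pesquet (2015) and Bianchi (2016) pass through a countable dense set of solutions. Asi and Duchi (2019) apply the theorem a second time, to the distance from the solution set, and then use finite nets. Madariaga (2026) and Pischke (2026) invoke general convergence theorems for stochastic quasi-Fejér sequences. Pischke and Powell (2026) obtain rates under a regularity assumption by selecting comparison points measurably.

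Our proof needs none of these steps. It also uses no subdifferentials, normal cones, or set-valued expectations, and one inequality serves for function values, iterates, and averages. This is the sense in which it is simpler than the proofs we know.

Several ingredients are borrowed. The one-step estimate is standard (Bertsekas 2011, Asi and Duchi 2019), and the manuscript has a version of it. Arguing path by path once the noise has been summed is classical in stochastic approximation (Kushner and Clark 1978). Nemirovski et al. (2009) use the linearity of gradient noise in the comparison point to bound an expected duality gap. The affine coefficients that we center also appear in Madariaga (2026), where they place the iteration in an abstract framework. The uniqueness argument for the limit of the averages is that of Passty (1979), and the passage from a lower limit to a limit is in the spirit of Alber et al. (1998). We have not found the uniform inequality of Proposition 3 in this literature.

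## 3. Problem Description

Let $\mathcal N$ and $\mathcal M$ be nonempty compact convex subsets of Euclidean spaces, let $\mathcal X=\mathcal N\times\mathcal M$, and let $(\Omega,\mathcal F,\mathbb P)$ be a probability space.

**Assumption 1.** *The function $l(v,w,\omega)$ on $\mathcal N\times\mathcal M\times\Omega$ is convex in $v$, concave in $w$, and integrable in $\omega$. There is a constant $c$ such that $l$ is $c$-Lipschitz in $v$ and in $w$, for all values of the other arguments.*

The manuscript's hypotheses imply this assumption. Throughout, the samples $\omega^0,\omega^1,\ldots$ are independent with law $\mathbb P$. The starting point and the step sizes are deterministic, and

$$\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty. \tag{1}$$

Given $x^k=(v^k,w^k)\in\mathcal X$, the algorithm takes $x^{k+1}$ to be the saddle point on $\mathcal N\times\mathcal M$ of

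$$l(v,w,\omega^k)+\frac{\|v-v^k\|^2}{2\alpha_k}-\frac{\|w-w^k\|^2}{2\alpha_k}. \tag{2}$$

A continuous convex-concave function on a product of compact convex sets has a saddle point (Sion 1958), and the quadratic terms make it unique. The iterates are measurable functions of the samples. Indeed, if a function is continuous on a compact set and measurable in a parameter, then its minimum value is measurable in the parameter, and so is its minimizer when unique (Aliprantis and Border 2006, Theorem 18.19).

Let $L(v,w)=\mathbb E[l(v,w,\omega)]$, and let $\mathcal S\neq\emptyset$ be the set of saddle points of $L$. For $x=(v,w)$ and $u=(v',w')$, define the gaps

$$g(x,u,\omega)=l(v,w',\omega)-l(v',w,\omega),\qquad G(x,u)=\mathbb E[g(x,u,\omega)].$$

Both change sign when $x$ and $u$ are exchanged, and both are convex and $\sqrt2c$-Lipschitz in $x$. By the definition of a saddle point,

$$x\in\mathcal S\iff G(x,u)\le0\ \text{ for all }u\in\mathcal X\iff G(u,x)\ge0\ \text{ for all }u\in\mathcal X. \tag{3}$$

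Theorem 2 of the manuscript asserts that, almost surely, $x^k$ converges to some $x^*\in\mathcal S$ and $\liminf_k G(x^k,x^*)=0$. The convergence fails even without noise.

**Proposition 1.** *Let $\mathcal N=\mathcal M=[-1,1]$, $l(v,w,\omega)=vw$, and $x^0=(1,0)$. All hypotheses of the manuscript's Theorem 2 and Assumption 1 hold, and $\mathcal S=\{(0,0)\}$. For every step size sequence satisfying (1), the cluster points of $x^k$ form a circle of positive radius around the origin.*

The error is in the last paragraph of the manuscript's proof. There, a cluster point $\bar x$ with $G(\bar x,x^*)=0$ is concluded to be a saddle point. In the example, $G(x,x^*)=0$ for every $x$.

## 4. Solution Approach

Subsection 4.1 gives the pathwise inequality. We apply it to the proximal point algorithm in Subsection 4.2 and to progressive hedging in Subsection 4.3.

### 4.1. A Pathwise Inequality

The only probabilistic limit theorem in our convergence proofs is the following textbook result (Williams 1991, Section 12.1, applied to each coordinate).

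**Proposition 2.** *If $\xi_k$ is a martingale difference sequence in a Euclidean space and $\sum_k\mathbb E\|\xi_k\|^2<\infty$, then $\sum_k\xi_k$ converges almost surely.*

We state the next proposition for a general set $\mathcal X$ and function $g$, because we use it for both algorithms.

**Proposition 3.** *Let $\mathcal X$ be a compact subset of a Euclidean space. Let $g:\mathcal X\times\mathcal X\times\Omega\to\mathbb R$ be integrable in $\omega$, with mean $G$ and with $g(x,x,\omega)=0$. Let each $x^k\in\mathcal X$ be a measurable function of $\omega^0,\ldots,\omega^{k-1}$. Suppose that (1) holds and that, for a constant $\kappa\ge0$,*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2\alpha_k\,g(x^k,u,\omega^k)+\kappa^2\alpha_k^2 \tag{4}$$

*for all $k$, all $u\in\mathcal X$, and all values of the samples. Then, almost surely, there are numbers $\varepsilon_m\in[0,\infty)$ with $\varepsilon_m\to0$ such that*

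$$\|x^n-u\|^2+2\sum_{k=m}^{n-1}\alpha_kG(x^k,u)\le\|x^m-u\|^2+\varepsilon_m\qquad\text{for all }u\in\mathcal X\text{ and }n\ge m\ge0. \tag{5}$$

Neither $\varepsilon_m$ nor the exceptional null set depends on $u$. We may therefore choose $u$ after seeing the whole trajectory.

### 4.2. Stochastic Proximal Point Algorithm

The corrected theorem reads as follows.

**Theorem 1 (Stochastic Proximal Point Algorithm).** *Let Assumption 1 and (1) hold, and let $x^k$ be generated by (2). The following statements hold on one event of probability one.*

*(a) For every $x^*=(v^*,w^*)\in\mathcal S$, the distance $\|x^k-x^*\|$ converges, and*

$$\liminf_{k\to\infty}\,\bigl[L(v^k,w^*)-L(v^*,w^k)\bigr]=0.$$

*(b) The iterates converge to a point of $\mathcal S$, provided that some $x^*\in\mathcal S$ satisfies*

$$\{x\in\mathcal X:G(x,x^*)=0\}\subseteq\mathcal S. \tag{6}$$

*(c) Let $s_n=\sum_{k<n}\alpha_k$. Whether or not (6) holds, the averages $\bar x^n=s_n^{-1}\sum_{k<n}\alpha_kx^k$ converge to a point of $\mathcal S$. Their duality gap $\max_{u\in\mathcal X}G(\bar x^n,u)$ is $O(1/s_n)$, with a random constant.*

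Part (a) contains the manuscript's second assertion, for all saddle points simultaneously. Part (b) is its first assertion with the missing step made a hypothesis. Part (c) needs no added hypothesis but replaces the iterates by their averages.

Condition (6) always holds in convex minimization, where $l$ does not depend on $w$ and $G(x,x^*)$ is the optimality gap. The manuscript uses only this case to compute its lower bound, so the counterexample does not affect that application.

Inequality (5) also yields a condition that involves only one of the two variables. This refinement is not needed for either theorem.

**Corollary 1.** *Under the hypotheses of Theorem 1, the lower limit in part (a) is a limit. Suppose also that, for some $(v^*,w^*)\in\mathcal S$, either $L(\cdot,w^*)$ has a unique minimizer or $L(v^*,\cdot)$ has a unique maximizer. Then $x^k$ converges almost surely to a point of $\mathcal S$.*

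In particular, it suffices that $L$ is strictly convex in $v$ or strictly concave in $w$.

### 4.3. Stochastic Sample-Based Progressive Hedging

Let $\mathcal Z$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal Y=\mathcal Z^T$. Let $P$ be the orthogonal projection that replaces each of the $T$ blocks of a vector by the mean of the blocks. Starting from $y^0\in\mathcal Y$ and $w^0=y^0-Py^0$, the algorithm sets

$$
\begin{aligned}
y^{k+1}&=\arg\min_{y\in\mathcal Y}\Bigl\{\bar h(y,\omega^k)+\langle w^k,y\rangle+\frac{\|y-Py^k\|^2}{2\alpha_k}\Bigr\},\\
w^{k+1}&=w^k+\frac{y^{k+1}-Py^{k+1}}{\alpha_k}.
\end{aligned}\tag{7}
$$

The minimization is joint in all blocks, as in Equation (EC.13) of the manuscript. It splits into $T$ problems when $\bar h$ is a sum over the blocks.

**Theorem 2 (Stochastic Sample-Based Progressive Hedging).** *Let $\bar h(y,\omega)$ be integrable in $\omega$, and convex and $c$-Lipschitz on $\mathcal Y$ for every $\omega$. Let (1) hold. Then the multipliers $w^k$ are bounded by a deterministic constant. Almost surely, $y^k$ converges to a point $(z^*,\ldots,z^*)$, where $z^*$ minimizes $\mathbb E[\bar h(z,\ldots,z,\omega)]$ over $z\in\mathcal Z$.*

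This contains the full conclusion of the manuscript's Theorem 3. The main step is the bound on the multipliers. Given that bound, $\langle w^k,y\rangle$ is a Lipschitz term that vanishes on $P\mathcal Y$, and (4) follows.

The manuscript does not repeat its Lipschitz assumption in its Theorem 3, although it deduces that theorem from one that uses the assumption. We read the assumption as applying to $\bar h$, and it cannot simply be dropped. To see this, take $T=1$, $\mathcal Z=[-1,1]$, $\bar h(y,\omega)=\omega y$, and $\alpha_k=(k+1)^{-2/3}$. Let $\omega$ be symmetric with $\mathbb P(|\omega|>t)=t^{-3/2}$ for $t\ge1$. The events $\alpha_k\omega^k>2$ and $\alpha_k\omega^k<-2$ each have probability $2^{-5/2}/(k+1)$, and they force $y^{k+1}=-1$ and $y^{k+1}=1$, respectively. By the second Borel–Cantelli lemma, both occur infinitely often almost surely.

## 5. Conclusion

For uniformly Lipschitz saddle functions on compact convex sets and step sizes satisfying (1), the stochastic proximal point iterates need not converge. Their weighted averages do converge to a saddle point, and so do the iterates under condition (6) or under one-sided uniqueness. Sample-based progressive hedging converges for convex Lipschitz objectives.

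The positive results all rest on inequality (5). Its proof uses the Euclidean structure and the boundedness of the feasible set, so it does not replace the more general results for unbounded domains or metric spaces.

## References

Alber, Ya.I., A.N. Iusem, M.V. Solodov. 1998. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming* **81** 23–35.

Aliprantis, C.D., K.C. Border. 2006. *Infinite Dimensional Analysis*, 3rd ed. Springer.

Anonymous. 2013. Day-ahead scheduling of demand side resources with load-shifting. Manuscript OPRE-2013-04-158, submitted to *Operations Research*.

Asi, H., J.C. Duchi. 2019. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization* **29**(3) 2257–2290.

Bareilles, G., Y. Laguel, D. Grishchenko, F. Iutzeler, J. Malick. 2020. Randomized progressive hedging methods for multi-stage stochastic programming. arXiv:2009.12186.

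Bertsekas, D.P. 2011. Incremental proximal methods for large scale convex optimization. *Mathematical Programming* **129**(2) 163–195.

Bianchi, P. 2016. Ergodic convergence of a stochastic proximal point algorithm. *SIAM Journal on Optimization* **26**(4) 2235–2260.

Brézis, H., P.-L. Lions. 1978. Produits infinis de résolvantes. *Israel Journal of Mathematics* **29** 329–345.

Bruck, R.E. 1975. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis* **18** 15–26.

Combettes, P.L., J.-C. Pesquet. 2015. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization* **25**(2) 1221–1248.

Goebel, R. 2017. Stability and robustness for saddle-point dynamics through monotone mappings. *Systems & Control Letters* **108** 16–22.

Kushner, H.J., D.S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

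Madariaga, J.I. 2026. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388.

Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* **19**(4) 1574–1609.

Passty, G.B. 1979. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *Journal of Mathematical Analysis and Applications* **72** 383–390.

Pischke, N. 2026. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805.

Pischke, N., T. Powell. 2026. Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces. arXiv:2605.06129.

Robbins, H., D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. J.S. Rustagi, ed., *Optimizing Methods in Statistics*. Academic Press, 233–257.

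Rockafellar, R.T., R.J.-B. Wets. 1991. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research* **16** 119–147.

Salim, A., P. Bianchi, W. Hachem. 2018. A constant step stochastic Douglas–Rachford algorithm with application to non separable regularizations. arXiv:1804.00934.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8** 171–176.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

## Appendix. Notation

| Symbol | Meaning |
|---|---|
| $\alpha_k$, $s_n$ | step size, and sum of the first $n$ step sizes |
| $c$, $\kappa$ | Lipschitz constant, and constant in (4) |
| $\varepsilon_m$ | error term in (5) |
| $g$, $G$ | sampled and expected gap |
| $l$, $L$ | sampled and expected saddle function |
| $P$ | projection onto vectors with equal blocks |
| $\mathcal S$ | set of saddle points of $L$ |
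| $u$ | comparison point |
| $x^k$, $\bar x^n$ | iterate and weighted average |

## EC.1. Proposition for the Proximal Step

Both theorems use the following standard estimate.

**Proposition EC.1.** *Let $\varphi$ be a real convex function on a convex set $\mathcal C$, let $\alpha>0$, and let $p$ minimize $\varphi+\|\cdot-x\|^2/(2\alpha)$ over $\mathcal C$. For every $u\in\mathcal C$,*

$$2\alpha[\varphi(p)-\varphi(u)]\le2\langle x-p,p-u\rangle=\|x-u\|^2-\|p-u\|^2-\|p-x\|^2. \tag{EC.1}$$

*Hence, if $\varphi(p)-\varphi(u)\ge\gamma-\kappa\|p-x\|$ for numbers $\gamma$ and $\kappa$, then*

$$\|p-u\|^2\le\|x-u\|^2-2\alpha\gamma+\kappa^2\alpha^2. \tag{EC.2}$$

*Proof.* Compare $p$ with $p+t(u-p)$ for $0<t\le1$. By optimality and convexity,

$$0\le2\alpha t[\varphi(u)-\varphi(p)]+2t\langle p-x,u-p\rangle+t^2\|u-p\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ gives (EC.1). Inequality (EC.2) follows from $2\alpha\kappa s-s^2\le\kappa^2\alpha^2$ with $s=\|p-x\|$. ∎

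## EC.2. Proofs of Theorems

### Proof of Theorem 1

Let $p=x^{k+1}$ and $\kappa=\sqrt2c$. Adding the two saddle point inequalities for (2) shows that $p$ minimizes $\varphi+\|\cdot-x^k\|^2/(2\alpha_k)$ over $\mathcal X$, where $\varphi=g(\cdot,p,\omega^k)$. Moreover,

$$\varphi(p)-\varphi(u)=g(p,u,\omega^k)\ge g(x^k,u,\omega^k)-\kappa\|p-x^k\|.$$

Thus (EC.2) gives (4). By Proposition 3, inequality (5) holds almost surely. Fix a sample path on which it holds.

(a) Take $u=x^*$ in (5). The terms $G(x^k,x^*)$ are nonnegative by (3). Hence

$$\limsup_n\|x^n-x^*\|^2\le\liminf_m\|x^m-x^*\|^2\qquad\text{and}\qquad\sum_k\alpha_kG(x^k,x^*)<\infty.$$

The first relation shows that the distance converges. The second, with $\sum_k\alpha_k=\infty$, gives $\liminf_kG(x^k,x^*)=0$.

(b) By (a), compactness, and continuity, some cluster point $\bar x$ of the iterates satisfies $G(\bar x,x^*)=0$. By (6), $\bar x\in\mathcal S$. So $\|x^k-\bar x\|$ converges by (a), and its limit is zero because $\bar x$ is a cluster point.

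(c) Convexity of $G(\cdot,u)$ and (5) with $m=0$ give

$$\max_{u\in\mathcal X}G(\bar x^n,u)\le\frac{(\operatorname{diam}\mathcal X)^2+\varepsilon_0}{2s_n}.$$

By (3), every cluster point of $\bar x^n$ lies in $\mathcal S$. Let $a$ and $b$ be two such points. By (a),

$$2\langle x^k,a-b\rangle=\|x^k-b\|^2-\|x^k-a\|^2+\|a\|^2-\|b\|^2$$

converges, and therefore so does its weighted average $2\langle\bar x^n,a-b\rangle$. It follows that $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. By compactness, $\bar x^n$ converges. ∎

### Proof of Theorem 2

Put $\mathcal X=P\mathcal Y$ and $x^k=Py^k$. Convexity of $\mathcal Z$ gives $\mathcal X\subseteq\mathcal Y$. Let $V$ be the linear span of $\mathcal Y-\mathcal Y$. By induction, $Pw^k=0$ and $w^k\in V$. In particular, $w^k$ is orthogonal to $\mathcal X$.

*Bound on the multipliers.* Choose $z$ in the relative interior of $\mathcal Z$, and let $e=(z,\ldots,z)\in\mathcal X$. There is $r>0$ such that $e+q\in\mathcal Y$ whenever $q\in V$ and $\|q\|\le r$. Let $D=\operatorname{diam}\mathcal Y$.

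Fix $k$ and write $d=(y^{k+1}-x^k)/\alpha_k$, so that $w^{k+1}=w^k+d-Pd$. Inequality (EC.1) for $\varphi=\bar h(\cdot,\omega^k)+\langle w^k,\cdot\rangle$ gives

$$\langle w^k+d,\;y^{k+1}-u\rangle\le c\,\|y^{k+1}-u\|\qquad\text{for all }u\in\mathcal Y. \tag{EC.3}$$

Suppose that $\|w^{k+1}\|>\|w^k\|$. Taking $u=x^k$ in (EC.3) yields $\langle w^k,d\rangle\le c\|d\|-\|d\|^2$. Therefore

$$0<\|w^{k+1}\|^2-\|w^k\|^2=2\langle w^k,d\rangle+\|d-Pd\|^2\le2c\|d\|-\|d\|^2,$$

so $\|d\|<2c$. By (7) and the Cauchy–Schwarz inequality, we also have

$$\langle w^{k+1},y^{k+1}\rangle=\alpha_k\langle w^{k+1},w^{k+1}-w^k\rangle\ge0.$$

Now take $u=e-rw^{k+1}/\|w^{k+1}\|$ in (EC.3). Since $w^k+d=w^{k+1}+Pd$ and $\langle w^{k+1},e\rangle=0$,

$$r\|w^{k+1}\|\le\langle w^{k+1},y^{k+1}-u\rangle\le(c+\|Pd\|)D\le3cD.$$

Thus a step that increases the norm of the multiplier leaves it at most $3cD/r$. For all $k$, therefore, $\|w^k\|\le B:=\max\{\|w^0\|,3cD/r\}$.

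*Convergence.* The function $\varphi$ above is Lipschitz with constant $\kappa=c+B$, and it agrees with $\bar h(\cdot,\omega^k)$ on $\mathcal X$. Set $g(x,u,\omega)=\bar h(x,\omega)-\bar h(u,\omega)$. For $u\in\mathcal X$ we have $x^{k+1}-u=P(y^{k+1}-u)$, so (EC.2) gives

$$\|x^{k+1}-u\|^2\le\|y^{k+1}-u\|^2\le\|x^k-u\|^2-2\alpha_kg(x^k,u,\omega^k)+\kappa^2\alpha_k^2. \tag{EC.4}$$

By Proposition 3, inequality (5) holds almost surely with $G(x,u)=H(x)-H(u)$, where $H=\mathbb E[\bar h(\cdot,\omega)]$ is continuous.

Take $u$ in (5) to be a minimizer of $H$ on $\mathcal X$. Then $\sum_k\alpha_k[H(x^k)-\min_{\mathcal X}H]<\infty$, so some cluster point $\bar x$ of $x^k$ minimizes $H$ on $\mathcal X$. Taking $u=\bar x$ in (5) gives

$$\limsup_n\|x^n-\bar x\|^2\le\liminf_m\|x^m-\bar x\|^2=0.$$

Finally, (EC.4) with $u=x^k$ gives $\|y^{k+1}-x^k\|\le\kappa\alpha_k\to0$. Hence $y^k\to\bar x$, which has the asserted form. ∎

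## EC.3. Proof of the Corollary

### Proof of Corollary 1

Let $\kappa=\sqrt2c$, fix a path on which (5) holds, and define

$$r_m(u)=\sup_{n\ge m}\bigl(\|x^m-u\|^2-\|x^n-u\|^2\bigr)\ge0.$$

Given $m$ and $\delta>0$, let $n$ be the first index with $\sum_{k=m}^{n-1}\alpha_k\ge\delta$. Inequality (4) with $u=x^k$ gives $\|x^{k+1}-x^k\|\le\kappa\alpha_k$. So for $m\le k<n$ we have $\|x^k-x^m\|\le\kappa\delta$, and hence $G(x^k,u)\ge G(x^m,u)-\kappa^2\delta$. Then (5) yields

$$G(x^m,u)\le\kappa^2\delta+\frac{r_m(u)+\varepsilon_m}{2\delta}\qquad\text{for all }u\in\mathcal X.$$

Since $\delta$ is arbitrary, every sequence $u^m$ in $\mathcal X$ satisfies

$$r_m(u^m)\to0\quad\Longrightarrow\quad\limsup_mG(x^m,u^m)\le0. \tag{EC.5}$$

For $x^*=(v^*,w^*)\in\mathcal S$, Theorem 1(a) gives $r_m(x^*)\to0$. Thus $G(x^m,x^*)\to0$, which is the first claim. Every cluster point $(\bar v,\bar w)$ therefore satisfies

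$$[L(\bar v,w^*)-L(v^*,w^*)]+[L(v^*,w^*)-L(v^*,\bar w)]=0.$$

Both brackets are nonnegative, so $\bar v$ minimizes $L(\cdot,w^*)$ and $\bar w$ maximizes $L(v^*,\cdot)$.

For the second claim, we may assume that $L(v^*,\cdot)$ has a unique maximizer. The other case follows by exchanging the variables and changing the sign of $l$. Then $w^k\to w^*$. For $w\in\mathcal M$, choose $u^m=(v^m,w)$. We have

$$r_m(u^m)\le\sup_{n\ge m}\bigl(\|w^m-w\|^2-\|w^n-w\|^2\bigr)\to0.$$

By (EC.5), $\limsup_m[L(v^m,w)-L(v^m,w^m)]\le0$. Any cluster point $(\bar v,w^*)$ thus satisfies $L(\bar v,w)\le L(\bar v,w^*)$ for all $w$. Since $\bar v$ also minimizes $L(\cdot,w^*)$, this cluster point lies in $\mathcal S$. By Theorem 1(a), it is the limit of $x^k$. ∎

## EC.4. Proofs of Propositions

### Proof of Proposition 1

The function $vw$ is bilinear, and it and its partial derivatives are bounded by $1$ in absolute value on $[-1,1]^2$. Since $\max_wvw=|v|$ and $\min_vvw=-|w|$, the origin is its only saddle point. So the manuscript's hypotheses hold.

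Write $\zeta^k=v^k+\mathrm iw^k$. The unconstrained saddle point of (2) satisfies

$$v^{k+1}+\alpha_kw^{k+1}=v^k,\qquad w^{k+1}-\alpha_kv^{k+1}=w^k,$$

that is, $\zeta^{k+1}=\zeta^k/(1-\mathrm i\alpha_k)$. By induction this point lies in the unit disk, so it is also the constrained saddle point. Therefore

$$\zeta^n=\prod_{k<n}(1+\alpha_k^2)^{-1/2}\;\exp\Bigl(\mathrm i\sum_{k<n}\arctan\alpha_k\Bigr).$$

By (1), the modulus decreases to a limit $\rho\ge\exp(-\frac12\sum_k\alpha_k^2)>0$, and the angle tends to infinity with increments tending to zero. The set of cluster points is thus the circle of radius $\rho$. ∎

### Proof of Proposition 3

The increment of the squared distance is affine in $u$:

$$\|x^{k+1}-u\|^2-\|x^k-u\|^2=\langle b_k,(1,u)\rangle,\qquad b_k=\bigl(\|x^{k+1}\|^2-\|x^k\|^2,\;2(x^k-x^{k+1})\bigr).$$

Taking $u=x^k$ in (4) gives $\|x^{k+1}-x^k\|\le\kappa\alpha_k$. Hence $\|b_k\|\le2R\kappa\alpha_k$, where $R=\max_{u\in\mathcal X}\|(1,u)\|$.

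Let $\bar b_k$ be the integral of $b_k$ over $\omega^k$, with the earlier samples held fixed. Integrating (4) in the same way gives, for every $u$ and every value of the earlier samples,

$$\langle\bar b_k,(1,u)\rangle\le-2\alpha_kG(x^k,u)+\kappa^2\alpha_k^2. \tag{EC.6}$$

By independence, $\xi_k=b_k-\bar b_k$ is a martingale difference sequence, and $\|\xi_k\|\le4R\kappa\alpha_k$. By Proposition 2, $\sum_k\xi_k$ converges almost surely. On that event,

$$\varepsilon_m=R\,\sup_{n\ge m}\Bigl\|\sum_{k=m}^{n-1}\xi_k\Bigr\|+\kappa^2\sum_{k\ge m}\alpha_k^2$$

is finite and tends to zero. Add $\langle\xi_k,(1,u)\rangle$ to both sides of (EC.6) and sum over $m\le k<n$. The left side telescopes to $\|x^n-u\|^2-\|x^m-u\|^2$, and the Cauchy–Schwarz inequality gives (5). ∎
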